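\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Worst-Case Number of Newton Continuation Steps\\ for Smoothed Quadratic Multi-Leader-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the continuation method of Herty, Steffensen, and Th\"unen for quadratic multi-leader-follower games with unconstrained leaders.
Each step lowers a smoothing parameter and restores the equilibrium by a Taylor update and undamped Newton iterations.
We allow any schedule whose reduction factors stay above a fixed positive constant.
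For the square root smoothing and normalized games with $m$ equally weighted follower variables, $O(\sqrt m\,\eps^{-1/6})$ steps suffice to reach the parameter $\eps$.
We construct games which show that this is optimal up to powers of $\log(1/\eps)$, for $m$ ranging from order $\log(1/\eps)$ to nearly $1/\eps$.
The construction also yields convex games with data of polynomial length on which a single halving of the parameter takes $2^{\Omega(m)}$ steps.
For regular smoothing functions whose second derivative decays like $|t|^{-p-1}$, $p\ge1$, the exponent $1/6$ becomes $(p-1)/(2p+2)$ in both bounds.

\medskip\noindent
{\bf Keywords:} Multi-Leader-Follower Games, Smoothing, Continuation Methods, Newton's Method, Lower Bounds

\medskip\noindent
{\bf AMS-MSC2020:} 91A65, 90C33, 90C60, 65H20
\end{abstract}

\section{Introduction and Background}

In a multi-leader-follower game (MLFG), several leaders compete while anticipating the reaction of a follower.
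A unique reaction can be substituted into the leaders' objectives, as in \cite{HF}, but inequality constraints of the follower make the resulting Nash game nonsmooth.

Herty, Steffensen, and Th\"unen \cite{HST} treat a quadratic class in which the nonsmooth terms are absolute values.
They replace $|t|$ by $\sqrt{t^2+4\eps^2}$ or a similar function and prove that every smoothed game has exactly one equilibrium.
Their algorithm repeatedly multiplies $\eps$ by a fixed factor, predicts the new equilibrium by a Taylor update, and corrects it, most efficiently by Newton's method.
Hori, Tsuyuguchi, and Fukuda \cite{HTF} extend smoothing to responses without a closed form and prove convergence to stationary equilibria as $\eps\to0$; see \cite{HOF} for a recent alternative.
We know of no upper or lower bound on the number of continuation steps in this literature.

One might expect the behavior of an interior point method, because the game has a strongly convex potential and the smoothed response lies on a central path of the follower.
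Inside the leaders' objectives, however, this response acts like an inverse barrier $\eps^2/|t|$.
This separates the method from noninterior path following \cite{BX}, where the complementarity conditions of the entire problem are smoothed.
For inverse barrier methods in linear programming, den Hertog, Roos, and Terlaky \cite{HRT} give upper bounds that grow like a power of the inverse accuracy.
Sun and Tran-Dinh \cite{ST} study Newton's method for a class that contains the square root smoothing, whose small domain of convergence is familiar from image restoration \cite{CGM}.

The closest lower bounds that we know concern central paths.
They are exponential in the dimension, but use exponentially many constraints \cite{DNT} or coefficients with exponentially many digits \cite{ABGJ,AGV}, as they must for polynomial algorithms.
Exact solution paths of parametric quadratic programs can have exponentially many pieces \cite{GJM,MY}.
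This alone does not bound a continuation method, since smoothing may erase the pieces and a step may skip them.

We determine the worst case for unconstrained leaders, undamped Newton corrections, and reduction factors bounded away from zero.
If the second derivative of the smoothing function decays like $|t|^{-p-1}$, the relevant exponent is
\[
\alpha=\frac{p-1}{2(p+1)},
\]
which is $1/6$ for the square root.
For normalized games and a wide range of $m$, every schedule may need $\sqrt m\,\eps^{-\alpha}$ steps up to logarithmic factors, and for regular smoothing functions this many suffice (Theorem \ref{th:sharp}).
For $p>1$, the number of steps can be exponential in the number of variables, although the data have polynomial length (Corollary \ref{cor:exp}).
These lower bounds do not confine the Newton iterates to a neighborhood of the path: after a step that is too long, Newton's method never converges.
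The upper bound uses standard self-concordance arguments, and the main contribution is the matching construction.

Section \ref{sec:method} fixes the game and the method, and Section \ref{sec:upper} treats short steps.
The hard games are built in Section \ref{sec:game} and analyzed in Section \ref{sec:lower}.

\section{Continuation for the Smoothed MLFG}\label{sec:method}

We use the model of \cite{HST} with linear data and strategy sets $\R^{n_\nu}$.
Given $x=(x_1,\dots,x_N)$, the follower's response $y(x)$ solves
\[
\min_{y\in\R^m}\ \tfrac12y^\top Q_yy-x^\top By\quad\text{s.t.}\quad y\ge L^\top x,
\]
and leader $\nu$ solves
\[
\min_{x_\nu\in\R^{n_\nu}}\ \tfrac12x_\nu^\top Q_\nu x_\nu+c_\nu^\top x_\nu+a^\top y(x).
\]
Here $Q_y$ is positive definite and diagonal, $Q=\mathrm{diag}(Q_1,\dots,Q_N)$ is symmetric positive definite, and $a>0$; follower variables of weight zero can be deleted.
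Let $c=(c_1,\dots,c_N)$, and let $A=BQ_y^{-1}-L$ have columns $A_i$.
The response is $y(x)=L^\top x+\frac12(A^\top x+|A^\top x|)$.
Its smoothing $y_\eps$ arises by replacing $|t|$ with $\tilde\phi_\eps(t)=\eps\tilde\phi(t/\eps)$.

We fix $\tilde\phi$ and a smallest reduction factor $\gamma_0\in(0,\frac12]$.
The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on these two.
We write $\|d\|_H=\sqrt{d^\top Hd}$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{ass}
The function $\tilde\phi$ is even, convex, and $C^2$.
The function $\sigma=(1+\tilde\phi')/2$ has limits $0$ and $1$ at $-\infty$ and $+\infty$, and there is $p\ge1$ with $\sigma'(s)\asymp|s|^{-p-1}$ for $|s|\ge1$.
\end{assumption}

This holds throughout.
We call $\tilde\phi$ \emph{regular} if in addition $\sigma\in C^2$, $\sigma'>0$, and $|\sigma''(s)|\lesssim\sigma'(s)/(1+|s|)$ on $\R$.
The functions $\tilde\phi_\eps(t)=(t^p+(2\eps)^p)^{1/p}$ with even $p$ from \cite{HST} satisfy Assumption \ref{ass}, and the square root, $p=2$, is regular.
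Prescribing the density $\sigma'$, as in \cite{CM}, to be a multiple of $(s^2+4)^{-(p+1)/2}$ gives a regular example for each real $p\ge1$.
Assumption \ref{ass} implies
\begin{equation}\label{eq:tail}
\sigma(-s)=1-\sigma(s)\asymp s^{-p}\quad(s\ge1),\qquad (1+s^2)\,\sigma'(s)\lesssim1\quad(s\in\R).
\end{equation}

The smoothed game has the potential $\Theta_\eps(x)=\frac12x^\top Qx+c^\top x+a^\top y_\eps(x)$.
With $s_i=A_i^\top x/\eps$ and $h_i=h_i(x,\eps)=a_i\sigma'(s_i)/\eps$, its gradient and Hessian are
\[
F_\eps(x)=Qx+c+La+\sum_ia_i\sigma(s_i)A_i,\qquad E_\eps(x)=Q+\sum_ih_iA_iA_i^\top .
\]
The unique equilibrium $x^*(\eps)$ is the zero of $F_\eps$ \cite[Section 3]{HST}.
Differentiation and \eqref{eq:tail} give
\begin{equation}\label{eq:deps}
\partial_\eps F_\eps(x)=-\frac1\eps\sum_ih_iA_iA_i^\top x,\qquad \sum_ih_i(A_i^\top x)^2\lesssim\|a\|_1\,\eps .
\end{equation}
We measure the data by
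\[
W=\frac{\|a\|_1}{\min_ia_i},\qquad \kappa(\eps)=1+\max_i\frac{a_i\|A_i\|_{Q^{-1}}^2}{\eps},\qquad R(\eps)=\sqrt{\eps\min_ia_i}\ \kappa(\eps)^{-\alpha}.
\]
A point $x$ is \emph{accurate} for $\eps$ if $\|F_\eps(x)\|_{Q^{-1}}\le R(\eps)$.

\begin{definition}[Continuation Step]\label{def:step}
Let $x$ be accurate for $\eps$.
A \emph{step} chooses $\eps'=(1-\vartheta)\eps$ with $0<\vartheta\le1-\gamma_0$ and one of the three initial guesses
\begin{equation}\label{eq:guess}
x\qquad\text{or}\qquad x+(\eps-\eps')\,E_\eta(x)^{-1}\partial_\eta F_\eta(x),\quad\eta\in\{\eps,\eps'\}.
\end{equation}
From this guess it runs the Newton iteration $u\mapsto u-E_{\eps'}(u)^{-1}F_{\eps'}(u)$.
It \emph{succeeds} if some iterate, possibly the guess itself, is accurate for $\eps'$.
It then returns any accurate iterate or $x^*(\eps')$.
A \emph{run} is a sequence of successful steps that starts at $x^*(\eps_0)$.
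\end{definition}

This is Algorithm 1 of \cite{HST} with their Algorithm 3 as corrector, except that $\vartheta$ may change from step to step.
Their corrector takes full Newton steps here, since $E_\eps$ is nonsingular.
The guesses \eqref{eq:guess} are the plain warm start and the two Taylor updates, where we differentiate $F_\eps(x^*(\eps))=0$ and evaluate the result at the available point $x$.
Multiplying $Q$, $c$, and $a$ by a common factor scales $F_\eps$ but changes neither the iterates nor the accurate points.
Hence, on a compact range of parameters, any fixed tolerance for $\|F_\eps\|$ enforces accuracy after such a scaling.

\begin{remark}[Approximation of the MLFG]
Every $p\ge1$ gives a valid smoothing.
The minimizer $x^*$ of the unsmoothed potential is a Nash equilibrium \cite[Theorem 2.6]{HST}.
It satisfies $Qx^*+c+La+\sum_ia_i\sigma_i^*A_i=0$ with subgradients $\sigma_i^*$ of $\max\{0,\cdot\}$ at $A_i^\top x^*$.
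At $x=x^*(\eps)$ we therefore have
\[
\|x-x^*\|_Q^2=\sum_ia_i(\sigma_i^*-\sigma(s_i))A_i^\top(x-x^*)\le\eps\sum_ia_i|s_i|\,\sigma(-|s_i|)\lesssim\|a\|_1\,\eps .
\]
\end{remark}

\section{Convergence for Short Steps}\label{sec:upper}

In this section $\tilde\phi$ is regular.
We recall two facts from \cite[Chapter 2]{NN}.
Let $f\in C^3(\R^n)$ have a positive definite Hessian $H(x)$ and be self-concordant, that is, $|D^3f(x)[d,d,d]|\le2\|d\|_{H(x)}^3$.
Let $\Delta(x)=\|\nabla f(x)\|_{H(x)^{-1}}$ be the Newton decrement.
First, a Newton step maps a point with decrement $\Delta<1$ to one with decrement at most $(\Delta/(1-\Delta))^2$.
Second, $r=\|d\|_{H(x)}<1$ implies $(1-r)^2H(x)\preceq H(x+d)\preceq(1-r)^{-2}H(x)$, and hence by integration
\begin{equation}\label{eq:move}
\Delta(x+d)\le\frac1{1-r}\Big(\Delta(x)+\frac r{1-r}\Big).
\end{equation}
The next lemma combines the curvature of $\tilde\phi$ with strong convexity, an idea also used in \cite{ST}.

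\begin{lemma}[Self-Concordance]
There is a constant $\mu_0>0$ such that $\Theta_\eps/(\mu_0R(\eps))^2$ is self-concordant for every game and every $\eps>0$.
\end{lemma}
\begin{proof}
Put $E=E_\eps(x)$ and $\kappa=\kappa(\eps)$.
From $E\succeq Q$ and $E\succeq h_iA_iA_i^\top$ we get
\[
|A_i^\top d|\le\|d\|_E\sqrt{\eps/a_i}\ \min\{\kappa,1/\sigma'(s_i)\}^{1/2}.
\]
The minimum is at most the weighted geometric mean $\kappa^{2\alpha}\sigma'(s_i)^{-2/(p+1)}\asymp\kappa^{2\alpha}(1+|s_i|)^2$.
Thus $|A_i^\top d|\lesssim\eps(1+|s_i|)\|d\|_E/R(\eps)$, and regularity gives
\[
|D^3\Theta_\eps(x)[d,d,d]|\lesssim\sum_ih_i(A_i^\top d)^2\,\frac{|A_i^\top d|}{\eps(1+|s_i|)}\lesssim\frac{\|d\|_E^3}{R(\eps)} .
\]
The claim follows for small $\mu_0$.
\end{proof}

Let $\Delta(x,\eps)=\|F_\eps(x)\|_{E_\eps(x)^{-1}}/(\mu_0R(\eps))$ be the corresponding decrement.

\begin{theorem}[Short Steps Succeed]\label{th:upper}
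For regular $\tilde\phi$ there is a constant $\mu_1>0$ with the following property.
If $\Delta(x,\eps)\le\frac19$ and $\vartheta\le\mu_1W^{-1/2}\kappa(\eps)^{-\alpha}$, then Newton's method converges to $x^*(\eps')$ from each guess \eqref{eq:guess}, and all iterates after the guess satisfy $\Delta(\cdot,\eps')\le\frac19$.
In particular, $O(\sqrt W\kappa(\eps)^\alpha)$ steps suffice to halve $\eps$.
\end{theorem}
\begin{proof}
The logarithms of $h_i(x,\eta)$ and $R(\eta)$ have bounded derivatives with respect to $\log\eta$.
Hence $E_\eta(x)$ and $R(\eta)$ vary by a factor $1+O(\mu_1)$ on $[\eps',\eps]$.
By \eqref{eq:deps} and the Cauchy--Schwarz inequality,
$\|\partial_\eta F_\eta(x)\|_{E_\eta(x)^{-1}}\lesssim\sqrt{\|a\|_1/\eta}$.
Let $x+d$ be the guess and $E=E_{\eps'}(x)$. It follows that
\[
\|F_{\eps'}(x)-F_\eps(x)\|_{E^{-1}}+\|d\|_E\lesssim\vartheta\sqrt{\|a\|_1\eps}\le\mu_1R(\eps).
\]
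By \eqref{eq:move}, $\Delta(x+d,\eps')\le\frac19+O(\mu_1)\le\frac14$ for small $\mu_1$.
One Newton step lowers the decrement to at most $\frac19$, and it then decreases to zero quadratically.
\end{proof}

\section{A Game with an Oscillating Path of Equilibria}\label{sec:game}

From now on regularity is not needed.
The game has three parts: a projection problem whose solution oscillates in a parameter $t$, one follower variable that makes $t$ depend on $\eps$, and traps that catch initial guesses far from the path.

\subsection{The Folding Problem}

Let $k\ge3$ and $v=(\xi_0,\zeta_0,\dots,\xi_k,\zeta_k)\in\R^{2k+2}$.
Define the vector $e$ and the matrix $C$ with $2k$ columns by
\[
e^\top v=\xi_0+\zeta_0,\qquad (C^\top v)_j^\pm=\pm\xi_{j-1}-\xi_j-\zeta_j/k\quad(j=1,\dots,k).
\]
Repeated folding by such pairs of inequalities is known from \cite{BN}.
We choose the linear costs so that a Euclidean projection iterates the tent map exactly, while the amplitude is essentially only halved by each fold.
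Put
\[
u_k=f_k=2^{-k},\qquad u_{j-1}=2(u_j+f_j/k^2),\qquad f_{j-1}=u_{j-1}+2f_j .
\]
When $j$ decreases by one, $2^j\max\{u_j,f_j/k\}$ grows by a factor of at most $(1+1/k)^2$.
Moreover $2^ju_j\ge1$, so $2^jf_j$ grows by at least $1$.
Therefore
\begin{equation}\label{eq:sizes}
u_j\le8\cdot2^{-j},\qquad f_j\le8k\,2^{-j},\qquad f_0\ge k+1 .
\end{equation}
Let $g$ have the entries $f_j$ at $\xi_j$ and $-ku_j$ at $\zeta_j$ for $j\ge1$, and zero at $\xi_0$ and $\zeta_0$.

\begin{lemma}[Exact Folding]\label{lem:fold}
For $|t|\le f_0$ put $\tau_0=t/f_0$ and $\tau_j=2|\tau_{j-1}|-1$.
The system
\begin{equation}\label{eq:fold}
v+g+C\lambda=te,\qquad 0\le\lambda\ \perp\ C^\top v\le0
\end{equation}
has the solution $(v(t),\lambda(t))$ given by $\xi_j=u_j\tau_j$ for $j\ge0$, by $\zeta_0=t$, and by
\[
\zeta_j=ku_j+f_j(\tau_j+1)/k,\qquad\lambda_j^\pm=2f_j\max\{0,\pm\tau_{j-1}\}\qquad(j\ge1).
\]
\end{lemma}
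\begin{proof}
We have $\lambda_j^++\lambda_j^-=f_j(\tau_j+1)$ and $\lambda_j^+-\lambda_j^-=2f_j\tau_{j-1}$.
The rows of the $\zeta_j$ hold by definition.
The row of $\xi_0$ reads $(u_0+2f_1)\tau_0=t$.
For $j\ge1$, the row of $\xi_j$ reads $(u_j-f_j+2f_{j+1})\tau_j=0$, where $f_{k+1}=0$.
Both follow from the recursion.
Finally,
\[
\xi_j+\zeta_j/k=(u_j+f_j/k^2)(\tau_j+1)=u_{j-1}|\tau_{j-1}| .
\]
Thus $(C^\top v)_j^\pm=u_{j-1}(\pm\tau_{j-1}-|\tau_{j-1}|)$ is nonpositive, and it vanishes if $\lambda_j^\pm>0$.
\end{proof}

The coordinate $\xi_k(t)$ is a sawtooth with slopes $\pm1/f_0$.
It takes the values $\pm2^{-k}$ alternately at equally spaced \emph{peaks}, whose distance is $2^{1-k}f_0\le16k\,2^{-k}$.

The multipliers can be read off from $v$.
Indeed, the $\zeta$-entries of $C\lambda-te$ determine $t$ and all sums $\lambda_j^++\lambda_j^-$, and the entry at $\xi_{j-1}$ then determines $\lambda_j^+-\lambda_j^-$.
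This gives a matrix $P$ with $PC=I$ and $Pe=0$, whose rows have at most three nonzero entries, each of modulus at most $k/2$.
With $\Lambda(v)=-P(v+g)$,
\begin{equation}\label{eq:read}
v+g+C\lambda=te+r\quad\Longrightarrow\quad\lambda=\Lambda(v)+Pr .
\end{equation}
We call the $4k$ components of $C^\top v$ and $-\Lambda(v)$ the \emph{walls}.
Each wall $\ell$ is an affine function with $\|\nabla\ell\|\le k$, $|\ell(0)|\lesssim k^2$, and $\ell(v(t))\le0$ for $|t|\le f_0$.

\subsection{The Game}

Let $b\ge3$ be an integer constant, to be fixed below.
Choose positive integers $J,M$ and put
\[
\beta=k^{-b},\qquad\delta=\beta\,2^{-k},\qquad\rho=J^{-1/2}(JM^2)^{-\alpha}.
\]
Note that $(JM\rho)^{p+1}=JM^2$. We require
\begin{equation}\label{eq:param}
M\ge k^b,\qquad\rho\le\beta\delta=k^{-2b}\,2^{-k}.
\end{equation}

The vector $x\in\R^{10k+2}$ consists of $v$ and two variables $w_\ell,w'_\ell$ for each wall, called its \emph{trap}.
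Define the matrix $D$ with $10k$ columns by letting $z=D^\top x$ consist of $C^\top v$ and of
\[
z_\ell=w_\ell+\beta\,\nabla\ell^\top v,\qquad z'_\ell=w'_\ell-w_\ell .
\]
Extend $e$ by zeros, and extend $g$ to $\bar g$ by the entries $-\beta\ell(0)$ at $w_\ell$ and $M/2$ at $w'_\ell$.
The game $\Gamma(k,J,M)$ has $10k+1$ follower variables, indexed from $0$, and the data
\[
Q=I,\quad Q_y=I,\quad L=0,\quad B=[\,e,\ JMD\,],\quad a=(1,\tfrac1J,\dots,\tfrac1J),\quad c=\bar g-4e .
\]
Since $Q=I$, the coordinates of $x$ may be distributed among the leaders in any way.
We have
\begin{equation}\label{eq:F}
F_\eps(x)=x+\bar g+D\lambda-te,\qquad t=4-\sigma(e^\top x/\eps)\in[3,4],\qquad\lambda_i=M\sigma(JMz_i/\eps).
\end{equation}
We write $\lambda_\ell,\lambda'_\ell$ for the entries of $\lambda$ that belong to $z_\ell,z'_\ell$.

Below, $k$ is sufficiently large.
The symbol $O^*(Y)$ denotes a quantity of norm at most $k^qY$, where $q$ depends on $\tilde\phi$ and $\gamma_0$ but \emph{not on $b$}.
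Only finitely many such estimates occur.
We fix $b$ so large that every quantity shown to be $O^*(\delta)$ or $O^*(\rho)$ has norm at most $2^{-k}/8$.

The columns of $D$ have norms in $[1,2]$.
Moreover, $D$ has a left inverse of norm $O^*(1)$: the trap rows of $D\lambda$ determine all $\lambda_\ell,\lambda'_\ell$, and $P$ then recovers the other entries.
Put
\[
\bar x(t)=\big(v(t),\,(\beta\ell(0),-M/2)_\ell\big),\qquad\bar\lambda(t)=(\lambda(t),0).
\]
By Lemma \ref{lem:fold} and $\ell(v(t))\le0$, this pair solves \eqref{eq:fold} with $(D,\bar g)$ in place of $(C,g)$.
By \eqref{eq:sizes}, the entries of $\bar\lambda(t)$ are at most $8k\le M$.

\begin{lemma}[Accurate Points]\label{lem:acc}
Let $x$ be accurate for some $\eps\in(0,2]$, and let $t,\lambda$ be as in \eqref{eq:F}.
Then $\|F_\eps(x)\|\le2\rho$ and
\[
x=\bar x(t)+O^*(\rho),\qquad\lambda=\bar\lambda(t)+O^*(\rho),\qquad e^\top x\in[2.9,4.1],\qquad JMz_i/\eps<-1\ \text{ for all }i.
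\]
\end{lemma}
\begin{proof}
Since $\kappa(\eps)\ge JM^2/\eps$, we have $R(\eps)\le\eps^{1/2+\alpha}\rho\le2\rho$.
Let $\Pi$ be the projection onto $[0,M]$ and $\varphi_i=\lambda_i-\Pi(\lambda_i+z_i)$.
As $\lambda_i\in[0,M]$, we always have $|\varphi_i|\le|z_i|$.
If $z_i\le-\rho$, then \eqref{eq:tail} gives $|\varphi_i|\le\lambda_i\lesssim M(JM\rho)^{-p}=\rho$.
If $z_i\ge\rho$, then likewise $|\varphi_i|\le M-\lambda_i\lesssim\rho$.
So $\varphi=O^*(\rho)$, and the error bound of Lemma \ref{lem:eb} in the appendix yields the estimates for $x$ and $\lambda$.
The third claim follows from $e^\top v(t)=(1+u_0/f_0)t$ and \eqref{eq:sizes}.
The last one follows from $\sigma(JMz_i/\eps)=\lambda_i/M\le(8k+1)/k^3<\sigma(-1)$.
\end{proof}

\section{Lower Bounds for the Number of Steps}\label{sec:lower}

\subsection{Failure of Long Steps}

Undamped Newton methods for complementarity problems are known to cycle on some instances \cite{BG}.
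Our traps have an oscillation of this kind that persists whatever the other variables do.
We call the trap of $\ell$ \emph{sprung} at $x$ if $z_\ell$ and $z'_\ell$ have opposite signs and both have modulus at least $k\rho$.

\begin{lemma}[Sprung Traps Stay Sprung]\label{lem:trap}
Let $\eps\in(0,2]$.
If a trap is sprung at $x$, then it is sprung at all Newton iterates for $F_\eps$ that start at $x$, and none of them is accurate for $\eps$.
\end{lemma}
\begin{proof}
The next iterate $x^+$ satisfies
\[
E_\eps(x)x^+=-c-\sum_ia_i\big(\sigma(s_i)-s_i\sigma'(s_i)\big)A_i .
\]
Since $E_\eps(x)\succeq I$, it follows that $\|x^+\|\lesssim kM$.
The same equation can be written as
\[
x^+=-c-\sum_ia_iq_iA_i,\qquad q_i=\sigma(s_i)-s_i\sigma'(s_i)+\sigma'(s_i)A_i^\top x^+/\eps .
\]
For the two indices $i$ of the sprung trap we have $|s_i|\ge kJM\rho/\eps\ge k$. Therefore
\[
\sigma'(s_i)\,|A_i^\top x^+|/\eps\lesssim\eps^p(kJM\rho)^{-p-1}\,kJM^2\lesssim1/k ,
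\]
and \eqref{eq:tail} shows that $q_i=1+O(1/k)$ if $z_i>0$, and $q_i=O(1/k)$ if $z_i<0$.
The rows of the trap are
\[
w_\ell^+=\beta\ell(0)-Mq_\ell+Mq'_\ell,\qquad (w'_\ell)^+=-M/2-Mq'_\ell .
\]
Both $\beta\ell(0)$ and $\beta\nabla\ell^\top v^+$ are $O(M/k)$ because $b\ge3$.
Up to $O(M/k)$, the new pair $(z_\ell,z'_\ell)$ is thus $(-M,M/2)$ if $z_\ell>0>z'_\ell$, and $(M,-5M/2)$ if $z_\ell<0<z'_\ell$.
So the trap is sprung at $x^+$, and by induction at every iterate.
By Lemma \ref{lem:acc}, all entries of $z$ are negative at an accurate point.
\end{proof}

\begin{theorem}[Long Steps Fail]\label{th:fail}
There are constants $b$ and $k_0$, depending only on $\tilde\phi$ and $\gamma_0$, such that the following holds for all $k\ge k_0$ and all $J,M$ with \eqref{eq:param}.
In the game $\Gamma(k,J,M)$, every successful step from a parameter $\eps\in[\gamma_0,2]$ has
\[
\vartheta<k^2\,2^{-k}.
\]
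\end{theorem}
\begin{proof}
Suppose that a step from $(x,\eps)$ succeeds with $\vartheta\ge k^22^{-k}$, and let $t,\lambda,z$ belong to $(x,\eps)$.
We show that a line segment then approximates the sawtooth over many peaks, which is impossible.

\medskip\noindent
(i) \emph{A common form of the three guesses.}
For a Taylor guess, let $x+d$ be that guess.
For the guess $x$, let $x+d$ be the first Newton iterate and put $\eta=\eps'$.
By Lemma \ref{lem:acc}, $|A_i^\top x|\ge\eps$ for all $i$.
Hence $h_i(x,\cdot)\asymp h_i(x,\eps)$ on $[\eps',\eps]$.
With $\tilde h_i=h_i(x,\eta)$, in all three cases
\begin{equation}\label{eq:update}
d+\sum_i\tilde h_iA_iA_i^\top(d+\vartheta_ix)=r,\qquad\vartheta_i\asymp\vartheta,\qquad\|r\|\le2\rho .
\end{equation}
For the Taylor guesses, \eqref{eq:deps} gives this with $r=0$ and $\vartheta_i=(\eps-\eps')/\eta$.
For the Newton iterate, integration of \eqref{eq:deps} gives it with $r=-F_\eps(x)$ and $\vartheta_i=\tilde h_i^{-1}\int_{\eps'}^\eps h_i(x,s)\,ds/s$.
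We multiply \eqref{eq:update} by $d^\top$ and use $X(X+Y)\ge-Y^2/4$ and \eqref{eq:deps}. This yields
\begin{equation}\label{eq:d}
\|d\|\lesssim\rho+\sqrt k\,\vartheta .
\end{equation}

The point $x$ itself is not accurate for $\eps'$.
Otherwise Lemma \ref{lem:acc} would place its coordinate $\zeta_0$ within $2^{-k}/8$ of both $4-\sigma(e^\top x/\eps)$ and $4-\sigma(e^\top x/\eps')$, whose difference is $\asymp\vartheta\ge k^22^{-k}$.
Since the step succeeds, Lemma \ref{lem:trap} now shows that no trap is sprung at $x+d$.
By Lemma \ref{lem:acc} and \eqref{eq:d}, we have $z'_\ell\in[-M,-M/4]$ on the segment from $x$ to $x+d$.
Hence $z_\ell<k\rho$ at $x+d$.
As $z_\ell<0$ at $x$, the inequality $z_\ell<k\rho$ holds on the whole segment.

\medskip\noindent
(ii) \emph{Linearized multipliers.}
Let $\omega_*=k^22^{-k}/\vartheta\le1$ and $K_i=(JM)^2\tilde h_i$ for $i\ge1$.
For $\omega\in[0,\omega_*]$ define $x^\omega=x+\omega d$, $z^\omega=D^\top x^\omega$, and
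\begin{equation}\label{eq:lin}
\lambda_i^\omega=\lambda_i+\omega K_iD_i^\top(d+\vartheta_ix),\qquad t^\omega=t-\omega\tilde h_0\,e^\top(d+\vartheta_0x).
\end{equation}
Adding $\omega$ times \eqref{eq:update} to \eqref{eq:F} gives
\begin{equation}\label{eq:linsys}
\|x^\omega+\bar g+D\lambda^\omega-t^\omega e\|\le4\rho .
\end{equation}
Since $\tilde h_0\asymp1$, estimate \eqref{eq:d} and Lemma \ref{lem:acc} imply
\begin{equation}\label{eq:near}
x^\omega=\bar x(t)+O^*(2^{-k}),\qquad t^\omega=t+O^*(2^{-k}).
\end{equation}
Assumption \ref{ass}, \eqref{eq:tail}, and $(JM\rho)^{p+1}=JM^2$ give
\begin{equation}\label{eq:power}
\lambda_i\asymp\rho\,(\rho/|z_i|)^p,\qquad K_i\asymp(\rho/|z_i|)^{p+1},\qquad K_i|z_i|\asymp\lambda_i .
\end{equation}
By \eqref{eq:lin}, $\lambda_i^\omega-K_iz_i^\omega=\lambda_i-(1-\omega\vartheta_i)K_iz_i$.
Distinguishing $|z_i|\ge\rho$ and $|z_i|\le\rho$ in \eqref{eq:power}, we conclude that
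\begin{equation}\label{eq:key}
|\lambda_i^\omega-K_iz_i^\omega|\lesssim\lambda_i\lesssim\rho\max\{1,K_i\}.
\end{equation}

\medskip\noindent
(iii) \emph{The segment respects the walls.}
Fix a wall $\ell$.
By Lemma \ref{lem:acc}, $\lambda_\ell$ and $\lambda'_\ell$ are $O^*(\rho)$, so $K_\ell=O^*(1)$ by \eqref{eq:power}.
From \eqref{eq:key} and $z_\ell^\omega<k\rho$ we get the one-sided bound $\lambda_\ell^\omega\le O^*(\rho)$.
Since $|(z'_\ell)^\omega|\le4|z'_\ell|$, relations \eqref{eq:power} and \eqref{eq:key} also give $(\lambda'_\ell)^\omega=O^*(\rho)$.
The row of $w_\ell$ in \eqref{eq:linsys} therefore reads
\[
w_\ell^\omega-\beta\ell(0)+\lambda_\ell^\omega=O^*(\rho).
\]
It follows that $\beta\ell(v^\omega)=z_\ell^\omega+\lambda_\ell^\omega+O^*(\rho)\le O^*(\rho)$.
Using $\rho\le\beta\delta$, and applying \eqref{eq:near} to the same row, we obtain
\begin{equation}\label{eq:walls}
\ell(v^\omega)\le O^*(\delta),\qquad\lambda_\ell^\omega=O^*(2^{-k}).
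\end{equation}

\medskip\noindent
(iv) \emph{The segment nearly solves the folding problem.}
Let $\hat\lambda^\omega$ collect the $2k$ entries of $\lambda^\omega$ that belong to $C$.
The traps contribute $\beta\sum_\ell\lambda_\ell^\omega\nabla\ell=O^*(\delta)$ to the $v$-rows of \eqref{eq:linsys}. Hence
\[
v^\omega+g+C\hat\lambda^\omega=t^\omega e+O^*(\delta),
\]
and $\hat\lambda^\omega=\Lambda(v^\omega)+O^*(\delta)$ by \eqref{eq:read}.
For each of these $2k$ indices, \eqref{eq:walls} thus gives
\[
z_i^\omega\le O^*(\delta),\qquad-\lambda_i^\omega\le O^*(\delta).
\]
If $K_i\le1$, then \eqref{eq:key} yields $\lambda_i^\omega\le K_iz_i^\omega+O(\rho)\le O^*(\delta)$.
If $K_i\ge1$, it yields $-z_i^\omega\le-\lambda_i^\omega/K_i+O(\rho)\le O^*(\delta)$.
In both cases
\[
\min\{\lambda_i^\omega,-z_i^\omega\}=O^*(\delta).
\]
By \eqref{eq:near}, we have $\lambda_i^\omega+z_i^\omega\le8k+1\le M$, so this minimum equals $\lambda_i^\omega-\Pi(\lambda_i^\omega+z_i^\omega)$.
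Also $|t^\omega|\le f_0$.
Lemma \ref{lem:eb}, now applied to $C$, gives $v^\omega=v(t^\omega)+O^*(\delta)$. By the choice of $b$,
\begin{equation}\label{eq:track}
\|v^\omega-v(t^\omega)\|\le2^{-k}/8\qquad\text{for all }\omega\in[0,\omega_*].
\end{equation}

\medskip\noindent
(v) \emph{Contradiction.}
Both $t^\omega$ and the coordinate $\xi_k^\omega$ of $v^\omega$ are affine in $\omega$.
If $t^\omega$ passed three consecutive peaks, then $\xi_k^\omega$ would change its sign twice by \eqref{eq:track}.
Therefore $|t^{\omega_*}-t|\le48k\,2^{-k}$.
Since $e^\top v(\cdot)$ is linear with slope at most $2$, estimate \eqref{eq:track} also gives $|\omega_*e^\top d|\lesssim k\,2^{-k}$.
We insert both bounds into the definition of $t^{\omega_*}$ in \eqref{eq:lin}.
With $\tilde h_0\asymp1$ and $e^\top x\ge2.9$, this yields $\omega_*\vartheta_0\lesssim k\,2^{-k}$.
But $\omega_*\vartheta_0\asymp k^22^{-k}$, a contradiction for large $k$.
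\end{proof}

\subsection{Worst-Case Complexity}

A product of factors $1-\vartheta$ is at most $\frac12$ only if the numbers $\vartheta$ sum to at least $\frac12$.
By Theorem \ref{th:fail}, halving the parameter by steps that start in $[\gamma_0,2]$ therefore takes at least $2^{k-1}/k^2$ steps.

\begin{corollary}[Exponentially Many Steps]\label{cor:exp}
Let $p>1$.
For every large $k$ there is a game with $10k+2$ leader variables, $10k+1$ follower variables, $Q=I$, $Q_y=I$, $a=(1,\dots,1)$, and rational data with $O(k\log k)$ bits per entry, in which every run from $\eps_0\in[1,2]$ needs at least $2^{k-1}/k^2$ steps to halve the parameter.
\end{corollary}
\begin{proof}
Take $J=1$ and the smallest integer $M$ with $M^{2\alpha}\ge k^{2b}2^k$.
Then \eqref{eq:param} holds and $\log M=O(k)$.
The numbers $u_j,f_j$ are bounded by \eqref{eq:sizes} and have the common denominator $2^kk^{2k}$.
\end{proof}

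In particular, for $p>1$ and any fixed reduction factor, the first reduction already fails on one of these games.

We call a game \emph{normalized} if $Q=I$, $Q_y=I$, $L=0$, $a=(1,\dots,1)$, $\|c\|_\infty\le1$, and the columns of $B$ have norm at most $2$.
Fix $\eps_0\in[1,2]$.
For each game, consider the least number of steps in a run from $\eps_0$ to a parameter at most $\bar\eps$.
Let $\mathcal N(m,\bar\eps)$ be the supremum of this number over all normalized games with at most $m$ follower variables.

\begin{theorem}[Matching Bounds]\label{th:sharp}
Let Assumption \ref{ass} hold, let $\bar\eps$ be sufficiently small, and put $T=\log_2(1/\bar\eps)$.
\begin{enumerate}
\item[(a)] If $30\,T\le m\le\bar\eps^{\,-1}T^{-2b-1}$, then $\mathcal N(m,\bar\eps)\gtrsim\sqrt m\ \bar\eps^{\,-\alpha}\,T^{-2b-2}$.
\item[(b)] If $\tilde\phi$ is regular, then for all $m$ we have $\mathcal N(m,\bar\eps)\lesssim\sqrt m\ \bar\eps^{\,-\alpha}$ if $p>1$, and $\mathcal N(m,\bar\eps)\lesssim\sqrt m\,T$ if $p=1$.
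\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $J=\lfloor m/2\rfloor$ and $M=\lfloor\sqrt{\gamma_0/(J\bar\eps)}\rfloor$.
Then $M\ge T^b$ and $1/\rho\asymp\sqrt m\,\bar\eps^{\,-\alpha}$.
Let $k$ be the largest integer with $k^{2b}2^k\le1/\rho$.
It tends to infinity as $\bar\eps\to0$, and $k\le T$ because $1/\rho\le JM^2\le1/\bar\eps$.
Thus \eqref{eq:param} holds and $J+10k\le m$.

Consider the normalized game with linear cost $c/M$ whose matrix $B$ consists of $D$ and of $J$ copies of $e/(JM)$.
Its gradient $\tilde F$ and tolerance $\tilde R$ are related to those of $\Gamma(k,J,M)$ by
\[
\tilde F_{\tilde\eps}(x/M)=F_\eps(x)/M,\qquad\tilde R(\tilde\eps)=R(\eps)/M,\qquad\tilde\eps=\eps/(JM^2).
\]
This scaling maps guesses, Newton iterates, and accurate points of one game to those of the other.
A run from $\eps_0$ to at most $\bar\eps$ becomes a run in $\Gamma(k,J,M)$ from a parameter above $2$ to one at most $\gamma_0$.
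Its first parameter in $(0,2]$ exceeds $2\gamma_0$, so it must be halved by steps that start in $[\gamma_0,2]$.
This takes at least $2^{k-1}/k^2\gtrsim k^{-2b-2}/\rho$ steps.

(b) Here $W\le m$ and $\kappa(\eps)\le1+4/\eps$. Sum the bound of Theorem \ref{th:upper} over the successive halvings.
\end{proof}

\subsection{Other Predictors and Correctors}

The same games obstruct every method that stays close to the path, including methods with higher order predictors or damped correctors.
The radius below exceeds $R(\eps)$, so the tube contains all accurate points with $\eps\le2$.

\begin{theorem}[Curves Near the Path]\label{th:tube}
In the setting of Theorem \ref{th:fail}, let $\eps_0\in[1,2]$.
Suppose that a continuous curve joins $x^*(\eps_0)$ to $x^*(\eps_0/2)$ and stays within distance $2^{-k}/8$ of $\{x^*(\eps):0<\eps\le2\}$.
If it consists of polynomial arcs of degree at most $q\ge1$, then their number is $\gtrsim2^k/(kq)$.
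\end{theorem}
\begin{proof}
By Lemma \ref{lem:acc}, each point of the curve lies within $2^{-k}/4$ of some $\bar x(t)$ with $t\in[3,4]$.
The sawtooth is $1$-Lipschitz, so the coordinates of the point satisfy $|\xi_k-\xi_k(\zeta_0)|\le2^{-k}/2$.
At the two endpoints, the values $e^\top x/\eps$ lie in $[1,9]$ and differ by at least $(2\cdot2.9-4.1)/2$.
By \eqref{eq:F}, their values of $t$, and hence of $\zeta_0$, differ by $\gtrsim1$.
So $\zeta_0$ passes $\gtrsim2^k/k$ consecutive peaks, and $\xi_k$ alternates in sign at the first passage times.
One arc contains at most $q+1$ of these times.
\end{proof}

\section{Conclusion and Outlook}

For unconstrained leaders, the worst-case number of steps of the Newton continuation method of \cite{HST} is governed by the tails of the smoothing function.
For the square root and normalized games it is $\sqrt m\,\eps^{-1/6}$ up to logarithmic factors, in the range of Theorem \ref{th:sharp}.
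Among the regular functions considered here, only $p=1$ avoids a power of $1/\eps$.
For example, $\sigma(s)=\frac12+\frac1\pi\arctan s$ halves the parameter in $O(\sqrt m)$ steps for all games with equal weights.

Three questions remain open.
We have no lower bound for line search or subgradient correctors that leave the tube of Theorem \ref{th:tube}.
Our bounds on runs assume reduction factors of at least $\gamma_0$.
Finally, the functions $(t^p+(2\eps)^p)^{1/p}$ with even $p\ge4$ are not regular, so for them we have proved only the lower bounds.

\appendix
\section{Appendix: An Error Bound}

The following estimate is a version of the classical error bound for strongly monotone variational inequalities \cite{Pang}.

\begin{lemma}\label{lem:eb}
Let a matrix $G$ and one of its left inverses have norm at most $U\ge1$, and let $\Pi$ project each component onto $[0,M]$.
Suppose that $\bar x+f+G\bar\lambda=0$, $0\le\bar\lambda\perp G^\top\bar x\le0$, and $\bar\lambda\le M$.
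For any $x,\lambda$ put $r=x+f+G\lambda$ and $\varphi=\lambda-\Pi(\lambda+G^\top x)$. Then
\[
\max\{\|x-\bar x\|,\|\lambda-\bar\lambda\|\}\le4U^2(\|r\|+\|\varphi\|).
\]
\end{lemma}
\begin{proof}
Put $u=G(\lambda-\bar\lambda)$, so that $x-\bar x=r-u$ and $\|\lambda-\bar\lambda\|\le U\|u\|$.
The vectors $G^\top x+\varphi$ and $G^\top\bar x$ are normal to the box at $\lambda-\varphi$ and $\bar\lambda$, respectively.
Monotonicity of the normal cone gives
\[
(\lambda-\bar\lambda-\varphi)^\top\big(G^\top(r-u)+\varphi\big)\ge0 .
\]
With $S=U(\|r\|+\|\varphi\|)$, it follows that
\[
\|u\|^2\le\|u\|(\|r\|+2U\|\varphi\|)+U\|\varphi\|\|r\|\le2S\|u\|+S^2 .
\]
Hence $\|u\|\le3S$, which implies both bounds.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig. Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.
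\bibitem{AGV} X.~Allamigeon, S.~Gaubert, and N.~Vandame. No self-concordant barrier interior point method is strongly polynomial. In \emph{Proc. STOC}, 2022.
\bibitem{BG} I.~Ben Gharbia and J.~C. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. \emph{Math. Program.}, 134:349--364, 2012.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26:193--205, 2001.
\bibitem{BX} J.~Burke and S.~Xu. Complexity of a noninterior path-following method for the linear complementarity problem. \emph{J. Optim. Theory Appl.}, 112:53--76, 2002.
\bibitem{CGM} T.~F. Chan, G.~H. Golub, and P.~Mulet. A nonlinear primal-dual method for total variation-based image restoration. \emph{SIAM J. Sci. Comput.}, 20:1964--1977, 1999.
\bibitem{CM} C.~Chen and O.~L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. \emph{Comput. Optim. Appl.}, 5:97--138, 1996.
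\bibitem{HRT} D.~den Hertog, C.~Roos, and T.~Terlaky. Inverse barrier methods for linear programming. \emph{RAIRO Oper. Res.}, 28:135--163, 1994.
\bibitem{DNT} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Math. Program.}, 113:1--14, 2008.
\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria. An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.}, 3:168--195, 2012.
\bibitem{HST} M.~Herty, S.~Steffensen, and A.~Th\"unen. Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941.
\bibitem{HOF} A.~Hori, T.~Okuno, and E.~H. Fukuda. A regularized Nikaido--Isoda function approach to multi-leader-follower games. arXiv:2606.20013.
\bibitem{HTF} A.~Hori, D.~Tsuyuguchi, and E.~H. Fukuda. A method for multi-leader-multi-follower games by smoothing the followers' response function. arXiv:2311.18601.
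\bibitem{HF} M.~Hu and M.~Fukushima. Existence, uniqueness, and computation of robust Nash equilibria in a class of multi-leader-follower games. \emph{SIAM J. Optim.}, 23:894--916, 2013.
\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{Proc. ICML}, 2012.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{Pang} J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. \emph{Math. Oper. Res.}, 12:474--484, 1987.
\bibitem{ST} T.~Sun and Q.~Tran-Dinh. Generalized self-concordant functions: a recipe for Newton-type methods. \emph{Math. Program.}, 178:145--213, 2019.
\end{thebibliography}

\end{document}
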